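\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Ep}{E_{\theta|\mathbf{y}}}

\begin{document}

\title{\bf A Short Proof of the Bias Formula for the\\
Posterior Averaging Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem behind the posterior averaging information
criterion of Zhou (2020). It states that, in a regular and possibly misspecified
Bayesian model, the asymptotic bias of the posterior mean of the average
log-likelihood is estimated by $n^{-1}\tr\{J_n^{-1}I_n\}$. We subtract the target
from its estimator before approximating either. The difference is exactly the
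posterior mean of the centered log-likelihood, and dominated convergence
evaluates it. The proof uses no limit law for the posterior mode, no
Bernstein-von Mises theorem and no posterior covariance, and it allows priors
that grow with the sample size. The regularity conventions implicit in the
original statement are made explicit. Under a second-moment condition, Jensen's
inequality also shows that the remainder, which the original proof discards, is
negligible in expectation.
\end{abstract}

\section{Introduction}

A model looks better on the data used to fit it than on new data, and predictive
model selection rests on measuring this optimism. For maximum likelihood, Akaike
(1973) found it to be the number of parameters. Takeuchi (1976) replaced that
number by a trace that remains valid when the model is wrong.

For Bayesian models, Ando (2007) studied the expected log-likelihood averaged
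over the posterior distribution. Zhou (2020, Theorem 3.1) showed that a trace of
Takeuchi's type corrects the natural estimator of this quantity, and based the
posterior averaging information criterion (PAIC) on the result.

That proof expands the in-sample and out-of-sample quantities separately. Five
lemmas supply the limit law of the posterior mode, a normal approximation to the
posterior, a cross moment, a second moment, and an expansion of the posterior
mean of the log posterior. At the end, the terms that come from the posterior
covariance cancel. If the subtraction is done first, these terms never appear.
What remains is asymptotically linear in the parameter, and the only integral to
compute is the mean of a normal distribution.

Section \ref{sec2} sets up the problem and reviews earlier derivations. Section
\ref{sec3} states and proves the theorem. Section \ref{sec4}, which the proof
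does not use, gives three examples that explain the form of the statement, and
Section \ref{sec5} concludes. Two standard facts on sample means are proved in
the supplemental materials.

\section{Kullback-Leibler divergence and bias correction}\label{sec2}

Let the data $\y=(y_1,\dots,y_n)$ and a future observation $\tilde y$ be
independent draws from a density $f$. The candidate family $g(\cdot|\theta)$,
$\theta\in\Theta\subset\mathbb R^p$, need not contain $f$. Write
\[
\ell(y,\theta)=\log g(y|\theta),\qquad m(\theta)=E\,\ell(\tilde y,\theta),\qquad
L(\theta|\y)=\prod_{i=1}^n g(y_i|\theta).
\]
Up to a constant, $-m(\theta)$ is the Kullback-Leibler divergence from $f$ to
$g(\cdot|\theta)$. The prior density $\pi$ need not be normalized and may depend
on $n$, and $\log\pi_0=\lim_n n^{-1}\log\pi$. For a fixed prior, $\pi_0\equiv1$.
The target and its estimator are
\[
\eta=\Ep\, m(\theta),\qquad
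\hat\eta=\frac1n\sum_{i=1}^n\Ep\,\ell(y_i,\theta).
\]
Let $\hat\theta$ maximize $L(\theta|\y)\pi(\theta)$. With
$q_i(\theta)=\ell(y_i,\theta)+n^{-1}\log\pi(\theta)$, put
\[
J_n=-\frac1n\sum_{i=1}^n\nabla^2q_i,\qquad
I_n=\frac1{n-1}\sum_{i=1}^n\nabla q_i\,\nabla q_i',\qquad
T_n=\tr\{J_n^{-1}(\hat\theta)I_n(\hat\theta)\}.
\]
Then $\mathrm{PAIC}=-2n\hat\eta+2T_n$. The claim to be proved is that $T_n/n$
corrects the asymptotic bias of $\hat\eta$ for $\eta$.

There are several earlier routes to this correction. For a fixed prior, Watanabe
(2009, Theorem 1) derives separate expansions of $E\hat\eta$ and $E\eta$ whose
difference is the trace. He uses a Laplace expansion about the mode, with
derivatives beyond the second, and the limit law of the mode. Aminian et al.\
(2022, Theorems 1 and 2) express the bias exactly through symmetrized
Kullback-Leibler divergences. Chen et al.\ (2023) reach the trace quickly from
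there, by replacing the posterior with the normal law given by the Bernstein-von
Mises theorem for misspecified models. Iba and Yano (2022) give a short
leave-one-out argument for a posterior covariance penalty, in which the smallness
of the remainder is a hypothesis.

In this literature the asymptotic bias is often taken to be the mean of the
leading terms of a stochastic expansion. Zhou (2020) proceeds in this way when
the $o_p(n^{-1})$ residual is dropped, and Ninomiya (2021) adopts a convention of
the same kind. Convergence of the actual expectation is a further problem. Umezu
et al.\ (2015), for example, treat it for penalized likelihood with the large
deviation inequalities of Yoshida (2011). We prove the result in both senses.

\section{Bias of the posterior averaged log-likelihood}\label{sec3}

\subsection{An exact expression for the estimation error}

Split the log posterior into its mean and a centered part:
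\[
\log\{L(\theta|\y)\pi(\theta)\}=nM_n(\theta)+D_n(\theta),
\]
where
\[
M_n=m+n^{-1}\log\pi,\qquad
D_n(\theta)=\sum_{i=1}^n\{\ell(y_i,\theta)-m(\theta)\}.
\]
The definitions of $\hat\eta$ and $\eta$ give
\begin{equation}\label{eq:id}
n(\hat\eta-\eta)=\Ep\,D_n(\theta).
\end{equation}
Let $\theta_n$ maximize $M_n$. This point is not random, so $E D_n(\theta_n)=0$.
In the variable $u=\sqrt n(\theta-\theta_n)$, which ranges over
$U_n=\sqrt n(\Theta-\theta_n)$, set
\[
V_n(u)=n\{M_n(\theta_n)-M_n(\theta)\},\qquad
\Delta_n(u)=D_n(\theta)-D_n(\theta_n).
\]
The posterior density of $u$ is proportional to $e^{\Delta_n-V_n}$, so
\eqref{eq:id} becomes
\begin{equation}\label{eq:ratio}
n(\hat\eta-\eta)=D_n(\theta_n)+R_n,\qquad
R_n=\frac{\int_{U_n}\Delta_n\,e^{\Delta_n-V_n}\,du}
         {\int_{U_n}e^{\Delta_n-V_n}\,du}.
\end{equation}
The proof consists in noting that $\Delta_n$ is nearly linear and $V_n$ is nearly
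quadratic.

\subsection{The bias theorem}

Let $M=m+\log\pi_0$. The conditions of Zhou (2020) are as follows.
\begin{description}
\item[C1:] $\Theta$ is compact, and $\ell(y,\cdot)$ and
$\log\{L(\cdot|\y)\pi\}$ are twice continuously differentiable on it.
\item[C2:] $M$ has a unique maximizer $\theta_0$.
\item[C3:] $J=-\nabla^2M(\theta_0)$ is non-singular.
\end{description}
The original proof also sets the gradient at $\theta_0$ to zero, differentiates
under the expectation, and replaces the population matrices by
$J_n(\hat\theta)$ and $I_n(\hat\theta)$. These steps do not follow from C1--C3,
and the conclusion can fail under C1--C3 alone (Section \ref{ex1}). We therefore
write out the usual conventions behind them; compare White (1982).
\begin{description}
\item[S1:] $\theta_0$ is an interior point, so that $\Theta$ contains a closed
ball $B$ centered at $\theta_0$.
\end{description}
With $|\cdot|$ the Euclidean or operator norm, put
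\[
\|h\|=\sup_\Theta|h-h(\theta_0)|+\sup_B|\nabla h|+\sup_B|\nabla^2h|.
\]
\begin{description}
\item[S2:] The limit defining $\pi_0$ holds in the sense that
$\|n^{-1}\log\pi-\log\pi_0\|\to0$. For a fixed prior this follows from C1.
\item[S3:] The expectations involved are dominated: $|\ell(\tilde y,\theta_0)|$,
$\|\ell(\tilde y,\cdot)\|$ and
$G(\tilde y)=\sup_B|\nabla\ell(\tilde y,\cdot)|^2$ have finite means.
\end{description}
Let $I$ be the second-moment matrix of
$\nabla\ell(\tilde y,\theta_0)+\nabla\log\pi_0(\theta_0)$. Since $\theta_0$ is an
interior maximum, this vector has mean $\nabla M(\theta_0)=0$. Hence
$I=\Cov\{\nabla\ell(\tilde y,\theta_0)\}$, and by C3 the matrix $J$ is positive
definite. Throughout, $n$ is taken sufficiently large.

\begin{theorem}\label{thm}
Assume C1--C3 with the conventions S1--S3. Let $\tau=\tr(J^{-1}I)$ and
$Z_n=n^{-1/2}\nabla D_n(\theta_n)$.
\begin{enumerate}
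\item[(a)] The asymptotic bias of $\hat\eta$ is $\tau/n$, and $T_n\to\tau$ almost
surely. Precisely,
\begin{equation}\label{eq:main}
n(\hat\eta-\eta)=D_n(\theta_n)+Z_n'J^{-1}Z_n+r_n,
\end{equation}
where the first term has mean zero, the mean of the second tends to $\tau$, and
$r_n\to0$ in probability.
\item[(b)] If also $E\|\ell(\tilde y,\cdot)\|^2<\infty$, then $E|r_n|\to0$, and
\[
E(\hat\eta-\eta)=\frac{\tau}{n}+o(n^{-1}),\qquad
E\Bigl(\hat\eta-\frac{T_n^*}{n}-\eta\Bigr)=o(n^{-1}).
\]
Here $T_n^*$ is $T_n$ clipped to $[0,n]$, and is $0$ when $J_n(\hat\theta)$ is
singular.
\end{enumerate}
\end{theorem}

Part (a) is the theorem of Zhou (2020), in the sense in which it is derived
there. Part (b) goes further. Neither its moment condition nor the clipping can
simply be omitted (Sections \ref{ex2} and \ref{ex3}).

\begin{proof}[Proof of (a)]
Let $\epsilon_n=\|D_n\|/n$. By the uniform law of large numbers (Lemma
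\ref{lln}(i)), $\epsilon_n\to0$ almost surely. By S2, $\|M_n-M\|\to0$, so C2 and
compactness give $\theta_n\to\theta_0$, and thus $\nabla M_n(\theta_n)=0$. By S3,
\[
E Z_nZ_n'=\Cov\{\nabla\ell(\tilde y,\theta_n)\}\to I .
\]
Hence $E(Z_n'J^{-1}Z_n)\to\tau$, and $Z_n$ is bounded in probability.

\emph{Step 1: Taylor's formula.} For each fixed $u$ we have
$V_n(u)\to\frac12u'Ju$, and there are constants $c,K>0$ such that, on all of
$U_n$,
\begin{equation}\label{eq:taylor}
V_n(u)\ge3c|u|^2,\qquad |\Delta_n(u)-Z_n'u|\le K\epsilon_n|u|^2 .
\end{equation}
Indeed, fix a ball $B'\subset B$ about $\theta_0$ on which
$-\nabla^2M_n\succeq J/2$ for all large $n$. For $\theta\in B'$, all three claims
follow from Taylor's formula at $\theta_n$. For $\theta\notin B'$, both $|u|^2/n$
and, by C2, $V_n(u)/n$ are bounded away from zero. With $d$ the diameter of
$\Theta$, we also have $|u|^2\le nd^2$ and
$|\Delta_n(u)-Z_n'u|\le(2+d)n\epsilon_n$. So \eqref{eq:taylor} holds there too.

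Since $|Z_n'u|\le|Z_n|^2/(2c)+c|u|^2/2$ and $|u|^2\le nd^2$, it follows that
\begin{equation}\label{eq:env}
|\Delta_n(u)|\le A_n+c|u|^2,\qquad
A_n=\frac{|Z_n|^2}{2c}+d^2n\Bigl(K\epsilon_n-\frac c2\Bigr)_+ .
\end{equation}

\emph{Step 2: dominated convergence.} Fix a data sequence with $\epsilon_n\to0$,
and a subsequence along which $Z_n$ converges, say to $z$. Along it, $A_n$ is
bounded, each $u$ eventually lies in $U_n$, and $\Delta_n(u)\to z'u$. Both
integrands in \eqref{eq:ratio} are bounded in absolute value by
$e^{2|\Delta_n|-V_n}\le e^{2A_n-c|u|^2}$. Therefore
\[
R_n\to\frac{\int z'u\;e^{z'u-u'Ju/2}\,du}{\int e^{z'u-u'Ju/2}\,du}=z'J^{-1}z,
\]
because the normal density proportional to $e^{z'u-u'Ju/2}$ has mean $J^{-1}z$.
Put $r_n=R_n-Z_n'J^{-1}Z_n$. Every bounded subsequence of $Z_n$ has a convergent
subsequence, so $r_n1\{|Z_n|\le t\}\to0$ almost surely for each $t$. As $Z_n$ is
bounded in probability, $r_n\to0$ in probability. This proves \eqref{eq:main}.

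\emph{Step 3: the plug-in trace.} The mode $\hat\theta$ maximizes $M_n+D_n/n$,
and $J_n$ is minus the Hessian of this function. Almost surely
$\|M_n+D_n/n-M\|\to0$, so $\hat\theta\to\theta_0$ and $J_n(\hat\theta)\to J$. By
S2 and Lemma \ref{lln}(i), applied to $\nabla\ell$ and $\nabla\ell\,\nabla\ell'$,
the function $I_n$ converges almost surely, uniformly on $B$, to a continuous
function whose value at $\theta_0$ is $I$. Thus $T_n\to\tau$.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), it suffices to show that $r_n$ and $T_n^*$ are uniformly integrable.
Jensen's inequality, \eqref{eq:taylor} and \eqref{eq:env} give
\[
|R_n|\le\log\Ep\,e^{|\Delta_n|}
\le\log\frac{\int e^{2A_n-c|u|^2}\,du}{\int_{U_n}e^{-A_n-c|u|^2-V_n(u)}\,du}
\le3A_n+C,
\]
since $\int_{U_n}e^{-c|u|^2-V_n(u)}du$ is non-random and has a positive limit.
The second term of $A_n$ is uniformly integrable by Lemma \ref{lln}(ii). So is
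$|Z_n|^2$, by Lemma \ref{ui}, because $Z_n$ differs from the normalized sum
$n^{-1/2}\nabla D_n(\theta_0)$ by a vector with mean square at most
$E|\nabla\ell(\tilde y,\theta_n)-\nabla\ell(\tilde y,\theta_0)|^2\to0$. This
settles $r_n$.

As in Step 3, there is $a>0$ such that $\epsilon_n\le2a$ forces $\hat\theta\in B$
and $J_n(\hat\theta)\succeq J/2$. In that case $T_n$ is at most a constant times
$\tr I_n(\hat\theta)$, and in the other case $T_n^*\le n$. Hence
\[
0\le T_n^*\le C'\Bigl\{1+\frac1n\sum_{i=1}^nG(y_i)\Bigr\}
+\frac na(\epsilon_n-a)_+ .
\]
The first term is uniformly integrable as an average of identically distributed
integrable variables, and the second by Lemma \ref{lln}(ii).
\end{proof}

The argument has three economies. First, \eqref{eq:id} removes the curvature
shared by $\hat\eta$ and $\eta$, so no posterior second moment or cross moment is
computed. Second, the expansion is made at a non-random point. The posterior mode
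then enters only through its consistency, and the only probabilistic limit
theorem in part (a) is the law of large numbers. Third, the prior is absorbed
into $V_n$ and needs no separate terms. In particular, no rate is required in S2,
whereas the original proof asks that the expected gradient of $\log(L\pi)$ at
$\theta_0$ tend to zero.

The individual devices are known. Separating a mean-zero term at a fixed
parameter value is standard in derivations of Takeuchi's correction (Konishi and
Kitagawa, 2008). Step 2 is Laplace's method for a ratio of rescaled integrals, in
the manner of Ibragimov and Has'minskii (1981). Writing the posterior as a
non-random measure tilted by a centered empirical process is basic to Watanabe
(2018). The expectation of \eqref{eq:id} is the symmetrized divergence between
these two measures that appears in Theorem 2 of Aminian et al.\ (2022). Our
contribution is to apply these devices directly to \eqref{eq:id}, where the
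single bound \eqref{eq:env} gives both the limit and the uniform integrability.

\section{Analytic examples}\label{sec4}

In each example the prior is flat, and a bar denotes a sample mean.

\subsection{A maximizer on the boundary}\label{ex1}

Conditions C1--C3 alone do not imply the bias formula. Fit $N(\theta,1)$,
$\theta\in[0,1]$, to data from $N(-1,1)$. Then C1--C3 hold with $\theta_0=0$, and
$T_n\to E\tilde y^2=2$. By \eqref{eq:id},
\[
n(\hat\eta-\eta)=D_n(0)+n(\bar y+1)\Ep\,\theta .
\]
When $\bar y\le-1/2$, the posterior density divided by $e^{-n\theta/2}$ is
non-increasing on $[0,\infty)$, so $\Ep\,\theta\le2/n$. The complementary event
has exponentially small probability. The last term therefore tends to zero in
mean, and $nE(\hat\eta-\eta)\to0\ne2$.

\subsection{Heavy tails}\label{ex2}

The hypotheses of part (a) do not control the mean of the remainder. Let
$y=(x,w)$ have independent components, with $x\sim N(0,1)$ and
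$P(w>t)=(3t)^{-3/2}$ for $t\ge1/3$, so that $Ew=1$. For $\theta\in[-1,1]$, model
$x$ as $N(\theta,1)$ and $w$ as an independent exponential variable with rate
$\lambda(\theta)$. Take $\lambda$ smooth and non-increasing, equal to $1$ for
$\theta\le1/2$ and to $1/2$ for $\theta\ge3/4$. Then
$m=-\theta^2/2+\log\lambda-\lambda+\text{const}$, and part (a) applies with
$B=[-1/2,1/2]$ and $\tau=1$.

Let $\nu_n$ be the probability measure with density proportional to $e^{nm}$, and
let
\[
H(\theta)=D_n(\theta)-D_n(0)=n\bar x\theta+n(\bar w-1)\{1-\lambda(\theta)\}.
\]
Jensen's inequality gives $\Ep H\ge\log\int e^Hd\nu_n\ge\int H\,d\nu_n$, and the
last integral has mean zero. Hence $nE(\hat\eta-\eta)\ge E\Gamma$, where
$\Gamma=\log\int e^Hd\nu_n-\int H\,d\nu_n\ge0$. For large $n$ we have
$\nu_n[3/4,1]\ge e^{-n}$ and $\int(1-\lambda)\,d\nu_n\le1/4$. On the event
$\{|\bar x|\le1,\ \max_iw_i\ge17n\}$, therefore,
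$\Gamma\ge n(\bar w-1)/4-3n\ge n$. This event has probability of order
$n^{-1/2}$, so $nE(\hat\eta-\eta)\to\infty$.

\subsection{A trace with no expectation}\label{ex3}

The unclipped $T_n$ can fail to be integrable even in a correct normal model. Let
$y$ be bivariate normal with identity covariance and mean
$(\cos\theta,\sin\theta)$, where $\theta\in[-1,1]$ and the true value is $0$. All
hypotheses of Theorem \ref{thm} hold. Write
$\bar y=\rho(\cos\varphi,\sin\varphi)$. For $1<\varphi<3$ we have $\hat\theta=1$
and
\[
J_n(\hat\theta)=\rho\cos(\varphi-1),\qquad
I_n(\hat\theta)\ge\rho^2\sin^2(\varphi-1).
\]
The cosine has a simple zero in this range, and $\bar y$ has a positive
continuous density. Thus the positive and negative parts of $T_n$ both have
infinite mean for every $n\ge2$. Unbiasedness of the correction must therefore
refer to its limit, as in part (a), or to a modified version, as in part (b).

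\section{Discussion and concluding remarks}\label{sec5}

The proof shows where the PAIC penalty comes from. To first order, sampling noise
adds the linear function $Z_n'u$ to the log posterior. This moves the posterior
mean of $u$ to $J^{-1}Z_n$. The in-sample criterion then credits the model with
the same noise evaluated at that point, which is $Z_n'J^{-1}Z_n$. The spread of
the posterior lowers $\hat\eta$ and $\eta$ equally at this order, which is why
the penalty agrees with Takeuchi's penalty for a point estimate.

Like the original theorem, our result concerns regular models of fixed dimension
on a compact parameter space. An unbounded space would require tail conditions
to replace \eqref{eq:taylor} and \eqref{eq:env}. For singular models the identity
\eqref{eq:id} still holds, but the quadratic lower bound on $V_n$ fails, and the
methods of Watanabe (2018) are the appropriate ones.

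\bigskip
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section*{Lemmas on sample means}

\subsection*{Notation}

The functions that are continuous on $\Theta$ and twice continuously
differentiable on $B$, taken modulo constants, form a separable Banach space
under $\|\cdot\|$. By S3, $\ell(\tilde y,\cdot)$ is an integrable random element
of this space. Its mean is $m$, which can therefore be differentiated twice under
the expectation on $B$. Lemma \ref{lln} is applied in this space and, in Step 3,
in spaces of continuous vector- or matrix-valued functions on $B$. Its part (i)
is the strong law of Mourier (1953), and is all that Theorem \ref{thm}(a) needs.

\subsection*{Proofs of the lemmas}

\begin{lemma}\label{ui}
If $X_1,X_2,\dots$ are independent and identically distributed real variables
with mean zero and finite variance, then $n\bar X_n^2$ is uniformly integrable.
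\end{lemma}

\begin{proof}
By the central limit theorem, $W_n=n\bar X_n^2$ converges in law to a variable
$W$ with $EW=EX_1^2=EW_n$. Hence
$E(W_n-t)_+=EW-E\min(W_n,t)\to E(W-t)_+$, and the limit tends to zero as
$t\to\infty$.
\end{proof}

\begin{lemma}\label{lln}
Let $h_1,h_2,\dots$ be independent and identically distributed in a separable
Banach space, with $E\|h_1\|<\infty$, and let
$e_n=\|n^{-1}\sum_{i=1}^nh_i-Eh_1\|$.
\begin{enumerate}
\item[(i)] $e_n\to0$ almost surely.
\item[(ii)] If $E\|h_1\|^2<\infty$, then $n(e_n-a)_+$ is uniformly integrable for
every $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a>0$ and a dense sequence $v_1=0,v_2,\dots$. Let $\phi(h)$ be the first
point nearest to $h$ among $v_1,\dots,v_k$. The distance $\|h-\phi(h)\|$ is at
most $\|h\|$ and tends to zero as $k\to\infty$, so we can choose $k$ with
$E\|h_1-\phi(h_1)\|\le a/4$. Let $\bar X_0$ be the centered sample mean of
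$\|h_i-\phi(h_i)\|$, and for $1\le j\le k$ let $\bar X_j$ be the centered sample
mean of $\|v_j\|\,1\{\phi(h_i)=v_j\}$. By the triangle inequality,
\[
e_n\le\frac a2+\sum_{j=0}^k|\bar X_j| .
\]
The real strong law gives (i), since $a$ is arbitrary. The inequality
$(x-a/2)_+\le x^2/(2a)$ gives
\[
n(e_n-a)_+\le\frac{k+1}{2a}\sum_{j=0}^kn\bar X_j^2 ,
\]
and (ii) follows from Lemma \ref{ui}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Akaike, H. (1973). Information theory and an extension of the maximum
likelihood principle. In \emph{Second International Symposium on Information
Theory}, 267--281.
\item Aminian, G., Bu, Y., Toni, L., Rodrigues, M. R. D. and Wornell, G. W.
(2022). Information-theoretic characterizations of generalization error for the
Gibbs algorithm. arXiv:2210.09864.
\item Ando, T. (2007). Bayesian predictive information criterion for the
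evaluation of hierarchical Bayesian and empirical Bayes models.
\emph{Biometrika} 94, 443--458.
\item Chen, H., Bu, Y. and Wornell, G. W. (2023). Gibbs-based information
criteria and the over-parameterized regime. arXiv:2306.05583.
\item Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for
arbitrary loss functions. arXiv:2206.05887.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical
Estimation: Asymptotic Theory}. Springer.
\item Konishi, S. and Kitagawa, G. (2008). \emph{Information Criteria and
Statistical Modeling}. Springer.
\item Mourier, E. (1953). \'El\'ements al\'eatoires dans un espace de Banach.
\emph{Annales de l'Institut Henri Poincar\'e} 13, 161--244.
\item Ninomiya, Y. (2021). Prior intensified information criterion.
arXiv:2110.12145.
\item Takeuchi, K. (1976). Distribution of informational statistics and a
criterion of model fitting (in Japanese). \emph{Suri-Kagaku} 153, 12--18.
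\item Umezu, Y., Shimizu, Y., Masuda, H. and Ninomiya, Y. (2015). AIC for
non-concave penalized likelihood method. arXiv:1509.01688.
\item Watanabe, S. (2009). Equations of states in statistical learning for a
nonparametrizable and regular case. arXiv:0906.0211.
\item Watanabe, S. (2018). \emph{Mathematical Theory of Bayesian Statistics}.
Chapman \& Hall/CRC.
\item White, H. (1982). Maximum likelihood estimation of misspecified models.
\emph{Econometrica} 50, 1--25.
\item Yoshida, N. (2011). Polynomial type large deviation inequalities and
quasi-likelihood analysis for stochastic differential equations. \emph{Annals of
the Institute of Statistical Mathematics} 63, 431--479.
\item Zhou, S. (2020). Posterior averaging information criterion.
arXiv:2009.09248. Journal version: \emph{Entropy} 25 (2023), 468.
\end{list}

\end{document}
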